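# Negative Empirical Risk Can Prevent Overfitting in Complementary-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In complementary-label learning (CLL), every training instance is annotated with one wrong class. The standard unbiased risk estimator for this problem is unbounded below. This is widely regarded as the cause of overfitting, and many methods, including those built from order-preserving losses, are designed to be non-negative. We prove that in kernel models the roles can be reversed. We run gradient descent on the unmodified unbiased cross-entropy estimator, with no regularization and no early stopping. For Gaussian and Matérn kernels in any fixed dimension and inputs with a bounded density, the empirical risk diverges to $-\infty$. Yet when the true labels are deterministic, the test error of *all* late iterates tends to zero as the sample grows. With stochastic labels and the Gaussian kernel, it stays within a constant factor of the Bayes risk. By contrast, the non-negative order-preserving cross-entropy can reach a test error arbitrarily close to one with the same Gaussian kernel. We also construct a single problem on which every calibrated loss that is bounded below overfits in this way, while the unbiased estimator succeeds.

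## 1 Introduction

Weakly supervised learning replaces exact class labels with annotations that are cheaper to collect. In complementary-label learning (CLL) (Ishida et al., 2017), the annotation is a class to which the instance does not belong. The ordinary risk can be rewritten as an expectation over such data. This gives an unbiased risk estimator (URE) (Ishida et al., 2019), as it does for noisy labels (Natarajan et al., 2013; Patrini et al., 2017).

A flexible model can drive a URE to $-\infty$, and in experiments the test accuracy often falls as the empirical risk turns negative (Kiryo et al., 2017; Ishida et al., 2019; Chou et al., 2020). This observation has led to clipped estimators (Ishida et al., 2019), non-negative surrogates (Chou et al., 2020; Gao and Zhang, 2021), and lower-bounded proper losses (Yoshida et al., 2021). Liu et al. (2023) gave a particularly simple construction, which applies an order-preserving loss to the negated scores. They proved its consistency and argued that its non-negativity makes it resistant to overfitting. A recent survey likewise attributes overfitting to negative risk (Wang et al., 2026).

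The estimation error bounds in this literature do not settle the matter. They concern a bounded model class and deteriorate as its radius grows, whereas overfitting is a question about long training, during which the norm of the model diverges. Two questions therefore remain. Does a divergent negative risk force overfitting? Does a non-negative risk prevent it?

We answer both questions negatively for kernel models.

- **The URE can be trained indefinitely.** For every kernel, all late gradient descent iterates obey one bound on their error on the *hidden true labels* of the training set (Theorem 3.1). For Gaussian and Matérn kernels, they are also consistent on noise-free problems and degrade continuously with the Bayes risk (Theorem 3.2).
- **The order-preserving estimator cannot.** On a problem covered by Theorem 3.2, its late iterates misclassify nearly all inputs (Theorem 4.1).
- **No other non-negative loss is always safe.** One problem defeats every calibrated lower-bounded loss, convex or not, but not the URE (Theorem 4.2).

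The positive results come from the very feature that non-negative methods remove. The gradient of the URE cannot vanish at any example, so the randomness of the complementary labels stays in the coefficients of the model. We prove that functions with such coefficients cannot change sign too often.

Section 2 fixes the setting and reviews related work. Section 3 treats the URE and Section 4 treats non-negative risks. Section 5 gives the uniform convergence results behind Theorem 3.2, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Problem Formulations

**Complementary labels.** Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$, and let $(x,y)\sim P$. Given $(x,y)$, the complementary label $\bar y$ is uniform on $\mathcal Y\setminus\{y\}$. From $n$ independent triples $(x_i,y_i,\bar y_i)$, the learner sees only $(x_i,\bar y_i)$.

A scoring function $g:\mathcal X\to\mathbb R^K$ predicts its largest coordinate, with ties broken by index. Its misclassification probability is $R(g)$, and its error rate on the hidden pairs $(x_i,y_i)$ is $\hat R_{01}(g)$. The Bayes risk is $R^*$. A problem is *noise-free* if $R^*=0$. Its complementary labels are still random, and its classes need not be separated by a margin.

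**Two risk estimators.** Let $s(\cdot)$ be the softmax map, let $e_j$ be the $j$-th basis vector, and let $\ell_{\rm CE}(u,y)=-\log s_y(u)$. The URE of Ishida et al. (2019) uses the loss

$$\bar\ell_{\rm U}(u,\bar y)=\sum_{j}\ell_{\rm CE}(u,j)-(K-1)\ell_{\rm CE}(u,\bar y)=\log\sum_je^{u_j}-\langle t,u\rangle,\qquad t=\mathbf 1-(K-1)e_{\bar y}. \tag{2.1}$$

Direct computation gives, for $j\ne l$,

$$\mathbb E[t\mid x,y]=e_y,\qquad \|t-e_y\|_2\le K,\qquad \operatorname{Var}(t_j-t_l\mid x,y)\ge K-2\ge1. \tag{2.2}$$

The order-preserving cross-entropy of Liu et al. (2023) is

$$\bar\ell_{\rm OP}(u,\bar y)=\ell_{\rm CE}(-u,\bar y)\ge0. \tag{2.3}$$

**Kernel gradient descent.** Let $k$ be a kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. For $g\in\mathcal H^K$, put $\|g\|^2=\sum_j\|g_j\|_{\mathcal H}^2$ and $\hat R(g)=\frac1n\sum_i\bar\ell(g(x_i),\bar y_i)$. We study

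$$g_0=0,\qquad g_{T+1}=g_T-\nabla\hat R(g_T). \tag{2.4}$$

For both losses, $\hat R$ is convex and 1-smooth. Hence $\|\nabla\hat R(g_T)\|$ is non-increasing, and for every $h\in\mathcal H^K$,

$$\hat R(g_{T+1})\le\hat R(g_T)-\tfrac12\|\nabla\hat R(g_T)\|^2,\qquad \hat R(g_T)\le\hat R(h)+\frac{\|h\|^2}{2T}. \tag{2.5}$$

These standard facts do not require a minimizer to exist.

The Gaussian kernel is $e^{-\gamma|x-x'|^2/2}$. The Matérn kernel of order $\nu>0$ is $\kappa(x-x')$, where $\kappa(x)\propto(\gamma|x|)^\nu\mathrm K_\nu(\gamma|x|)$, $\kappa(0)=1$, and $\mathrm K_\nu$ is the modified Bessel function. The case $\nu=1/2$ is the Laplace kernel. We fix $\gamma>0$ throughout. These kernels are strictly positive definite. They are also *universal*, meaning that $\mathcal H$ is dense in $C(\mathcal X)$ for compact $\mathcal X$.

### 2.2 Existing Analyses of Long Training

With clean labels that are separable with a margin, gradient descent on the logistic loss approaches the maximum-margin direction and does not overfit (Soudry et al., 2018; Shamir, 2021). With noisy labels, kernel regression run to convergence interpolates the noise. In fixed dimension it is then inconsistent for standard kernels (Rakhlin and Zhai, 2019; Haas et al., 2023), with an excess risk that may be bounded or catastrophic (Mallinar et al., 2022). In high dimension, early stopping can be unnecessary (Boncoraglio and Zdeborová, 2026). These results concern lower-bounded objectives.

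Gradient descent on unbounded convex functions has been studied as an optimization problem (Hirai and Sakabe, 2024). The closest statistical precedent is van Rooyen et al. (2015), who showed that allowing a convex loss to be unbounded below can give robustness to label noise. Their loss is linear, so it produces a fixed kernel mean classifier, which can be inaccurate even on separable data (Long and Servedio, 2021). We know of no published test error bound for (2.1) that is uniform in the training time.

## 3 Unbiased Risk Minimization without Early Stopping

In this section, $g_T$ denotes the iterates (2.4) for the loss $\bar\ell_{\rm U}$. Write $t_i=\mathbf 1-(K-1)e_{\bar y_i}$ and

$$q_i^T=s(g_T(x_i)),\qquad \bar q_i^T=\frac1T\sum_{\tau<T}q_i^\tau .$$

Summing the updates gives

$$g_T=\frac Tn\sum_{i=1}^n(t_i-\bar q_i^T)\,k(x_i,\cdot). \tag{3.1}$$

### 3.1 Recovery of the Hidden Labels

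For $T_0\ge1$, define

$$\hat\epsilon=\sup_{T\ge T_0}\max\Big\{\frac1n\sum_i(1-q^T_{i,y_i}),\ \frac1n\sum_i(1-\bar q^T_{i,y_i})\Big\},$$

$$\epsilon(n,T_0)=\inf_{h\in\mathcal H^K}\Big\{2\,\mathbb E\|h(x)-e_y\|_\infty+\|h\|\Big(\frac{3K}{\sqrt n}+\sqrt{\frac{2\log K}{T_0}}\Big)\Big\}.$$

**Theorem 3.1.** For every kernel and every distribution,

$$\mathbb E\hat\epsilon\le\epsilon(n,T_0),\qquad \sup_{T\ge T_0}\hat R_{01}(g_T)\le2\hat\epsilon .$$

If the kernel is universal and $T_n\to\infty$, then $\limsup_n\epsilon(n,T_n)\le2R^*$.

*Proof.* Let $\xi=\frac1n\sum_i(t_i-e_{y_i})k(x_i,\cdot)$. By (2.2), $\mathbb E\|\xi\|\le K/\sqrt n$. By (2.1),

$$\hat R(g)=\frac1n\sum_i\ell_{\rm CE}(g(x_i),y_i)-\langle\xi,g\rangle\ge-\|\xi\|\|g\|.$$

Put $G^2=\frac1T\sum_{\tau<T}\|\nabla\hat R(g_\tau)\|^2$. Both $\|g_T\|/T$ and $\|\nabla\hat R(g_T)\|$ are at most $G$. Since $\hat R(0)=\log K$, the first inequality in (2.5) gives $TG^2/2\le\log K+\|\xi\|TG$. Therefore

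$$G\le2\|\xi\|+\sqrt{2\log K/T}.$$

Let $q_i$ stand for either $q_i^T$ or $\bar q_i^T$. The function $\frac1n\sum_i(e_{y_i}-q_i)k(x_i,\cdot)$ equals $-\nabla\hat R(g_T)-\xi$ in the first case and $g_T/T-\xi$ in the second. Its norm is thus at most $G+\|\xi\|$. For every $h$,

$$\frac1n\sum_i(1-q_{i,y_i})=\frac1n\sum_i\langle e_{y_i}-q_i,e_{y_i}\rangle\le\|h\|(G+\|\xi\|)+\frac2n\sum_i\|h(x_i)-e_{y_i}\|_\infty .$$

Taking the supremum over $T\ge T_0$, the expectation, and then the infimum over $h$ proves the first claim. A misclassified $x_i$ has $q^T_{i,y_i}\le1/2$, which proves the second. For the last claim, approximate the one-hot encoding of a Bayes classifier in $L^1(P)$ by some $h\in\mathcal H^K$. □

Correlating the updates with a good comparator is the perceptron argument, which Bylander (1994) used with noise-corrected updates. Here it applies to arbitrarily many passes over one sample. The norm of the trained model does not enter the bound.

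### 3.2 Test Error of All Late Iterates

**Theorem 3.2.** Let the inputs have a density $p\le\bar p$ on $[0,1]^d$, and let $k$ be a Gaussian or Matérn kernel. For every $n$, almost surely $\hat R(g_T)\to-\infty$ as $T\to\infty$. Nevertheless, for any sequence $T_n\to\infty$, the following statements hold.

(a) For the Gaussian kernel and all $n,T_0\ge1$,

$$\mathbb E\sup_{T\ge T_0}R(g_T)\le C\big(\epsilon(n,T_0)+n^{-1/(2d+2)}\big).$$

Consequently, $\limsup_n\mathbb E\sup_{T\ge T_n}R(g_T)\le2CR^*$.

(b) For every Matérn kernel,

$$\limsup_n\mathbb E\sup_{T\ge T_n}R(g_T)\le\omega(R^*),$$

where $\omega(0)=0$ and $\omega(r)\to0$ as $r\to0$.

The constant $C$ and the function $\omega$ depend only on $K,d,\bar p$ and the kernel. In particular, in both cases, on every noise-free problem,

$$\mathbb E\sup_{T\ge T_n}R(g_T)\longrightarrow0 .$$

The proof is in Section 5. The theorem places no upper limit on the training time. Since the supremum is inside the expectation, it holds even if an adversary who knows the test error chooses when to stop after time $T_n$.

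The error bounds use only the second form of the loss in (2.1) and the three properties in (2.2). With different constants, they also hold for the backward-corrected cross-entropy (Patrini et al., 2017) under invertible symmetric label noise of positive rate.

## 4 Overfitting of Non-Negative Risks

### 4.1 The Order-Preserving Estimator

The loss (2.3) tends to zero once the complementary label receives by far the lowest score. This leaves the highest score free, so one might hope that fitting the training set is harmless. It need not be, even when only one class occurs.

**Theorem 4.1.** Let $K\ge3$, $\eta\in(0,1)$, and $k(x,x')=e^{-(x-x')^2/2}$. There is a noise-free problem with a bounded density on $[0,1]$ on which the iterates (2.4) for $\bar\ell_{\rm OP}$ satisfy

$$\Pr\Big(\liminf_{T\to\infty}R(g_T)\ge1-\eta\Big)\to1\qquad(n\to\infty).$$

The proof is in Appendix A. Theorem 3.2(a) applies to this problem. Thus, with the same data, model and optimizer, the error tends to zero for the divergent risk and is nearly one for the non-negative risk.

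### 4.2 Arbitrary Lower-Bounded Losses

We next allow any loss $\bar\ell:\mathbb R^D\times\mathcal Y\to\mathbb R$ and any decoder $\psi:\mathbb R^D\to\mathcal Y$, with $R(g)=P(\psi(g(x))\ne y)$.

**Definition 4.1.** Put $L_y(u)=\sum_{b\ne y}\bar\ell(u,b)$. The pair $(\bar\ell,\psi)$ is *calibrated* if, for every $y$,

$$\inf_{u:\,\psi(u)\ne y}L_y(u)>\inf_uL_y(u).$$

This is a minimal requirement. Without it, approaching the optimal population risk does not ensure a correct prediction even on a one-point noise-free problem.

**Theorem 4.2.** Let $K\ge3$ and $\eta\in(0,1)$. There are a compact metric space, a continuous universal kernel, a noise-free distribution, and sample sizes $n_m\to\infty$, along which the following statements hold.

(a) Fix any calibrated pair whose loss is bounded below. With probability tending to one, every $g=\sum_i\alpha_ik(x_i,\cdot)$, $\alpha_i\in\mathbb R^D$, with $\hat R(g)\le\inf\hat R+1/n$ has $R(g)\ge1-\eta$.

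(b) For any $T_n\to\infty$, the iterates (2.4) for $\bar\ell_{\rm U}$ satisfy $\mathbb E\sup_{T\ge T_n}R(g_T)\to0$.

The proof is in Appendix B. Part (a) covers ridge-penalized minimizers with a sufficiently small penalty. It also covers the late iterates of gradient descent whenever they approach the infimum. No convexity or symmetry is assumed, so a non-negative weighting of the loss, such as that of Liu et al. (2023), cannot avoid the conclusion while remaining calibrated.

## 5 Estimation Error Analysis

The norm of $g_T$ diverges, so we use (3.1) to place it in a different class. Let $\Delta$ be the probability simplex.

**Definition 5.1.** For $\epsilon\ge0$, let

$$\mathcal G(\epsilon)=\Big\{\sum_i(t_i-q_i)k(x_i,\cdot):\ q_i\in\Delta,\ \frac1n\sum_i(1-q_{i,y_i})\le\epsilon\Big\}.$$

For $g\in\mathcal G(\epsilon)$ and $j\ne l$, we can write

$$g_j-g_l=\sum_i(\zeta_i+v_i)k(x_i,\cdot),\qquad\sum_i|v_i|\le2\epsilon n, \tag{5.1}$$

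where $\zeta_i=\langle t_i-e_{y_i},e_j-e_l\rangle$ and $v_i=\langle e_{y_i}-q_i,e_j-e_l\rangle$. Here $|\zeta_i|\le K-1$ and $|v_i|\le2$. Given $x_i$, the variable $\zeta_i$ has mean zero and variance at least one.

The vector $v$ may depend arbitrarily on the sample, but it is too small to cancel the noise. In a typical region holding $m$ inputs, the sum of the $\zeta_i$ has order $\sqrt m$, while the sum of the $|v_i|$ has order at most $\epsilon m$. The next two theorems turn this comparison into uniform convergence. Both assume a density $p\le\bar p$ on $[0,1]^d$.

**Theorem 5.1.** For the Gaussian kernel, with probability at least $1-C/n$, simultaneously for all $\epsilon\ge0$ and $g\in\mathcal G(\epsilon)$,

$$R(g)\le\hat R_{01}(g)+C\epsilon+Cn^{-1/(2d+2)}.$$

**Theorem 5.2.** For a Matérn kernel and any $\eta>0$, there is $\epsilon_0(\eta)>0$ such that

$$\limsup_n\mathbb E\sup_{g\in\mathcal G(\epsilon_0)}\big[R(g)-\hat R_{01}(g)\big]_+\le\eta .$$

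Both $C$ and $\epsilon_0(\cdot)$ depend only on $K,d,\bar p$ and the kernel. The proofs are in Appendices C and D.

*Proof of Theorem 3.2.* The inputs are almost surely distinct, so for every $\lambda>0$ some $h\in\mathcal H^K$ has $h(x_i)=-\lambda e_{\bar y_i}$. Then $\hat R(h)\le\log K-\lambda(K-2)$, and (2.5) gives $\hat R(g_T)\to-\infty$.

For all $T\ge T_0$, we have $ng_T/T\in\mathcal G(\hat\epsilon)$ by (3.1), and $\hat R_{01}(g_T)\le2\hat\epsilon$. Positive scaling does not change predictions. Hence (a) follows from Theorems 3.1 and 5.1.

For (b), apply Theorem 5.2 on the event $\hat\epsilon\le\epsilon_0(\eta)$ and Markov's inequality to its complement. This gives the claim with

$$\omega(r)=\inf_{\eta>0}\{\eta+4r+2r/\epsilon_0(\eta)\}.\qquad\square$$

## 6 Conclusion

We analyzed complementary-label learning with unlimited training time. For Gaussian and Matérn kernels, the standard unbiased estimator remains consistent on noise-free problems while its empirical value diverges. The non-negative order-preserving estimator lacks this guarantee, and on one problem the unbiased estimator succeeds where every calibrated lower-bounded loss fails. The sign of the empirical risk alone therefore cannot explain the overfitting seen in practice. An explanation must also involve the sample size, the model or the optimizer.

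## A Proof of Theorem 4.1

Write $|E|$ for Lebesgue measure. We use the Turán–Nazarov inequality (Nazarov, 1993). If $f(\tau)=\sum_{i=1}^nc_ie^{\lambda_i\tau}$ with complex $c_i,\lambda_i$, and $E$ is a subset of positive measure of an interval $I$, then

$$\sup_I|f|\le e^{|I|\max_i|\operatorname{Re}\lambda_i|}\,(C|I|/|E|)^{n-1}\sup_E|f|. \tag{A.1}$$

In this appendix, $C$ denotes absolute constants.

Let $y=K$ always. Let $x$ be uniform on $[0,1]$ with probability $1-\eta$, and uniform on $[0,\delta]$ otherwise, where $\delta<1$ is chosen below. We prove the lower bound $(1-\eta)^2$, which suffices since $\eta$ is arbitrary.

List the inputs in $[0,\delta]$ with $\bar y_i\in\{1,2\}$ from left to right. Their complementary labels are independent fair coins. With probability tending to one, the list has at least $\eta n/K$ label changes and all inputs are distinct. Fix such a sample.

**Step 1: the complementary labels are fitted.** Choose $h$ with $h(x_i)=-e_{\bar y_i}$. Applying (2.5) to $(\log T)h$ gives $\hat R(g_T)=O(\log^2T/T)$, with a constant depending on the sample. For $j\ne b$, we have $\bar\ell_{\rm OP}(u,b)\ge\log(1+e^{u_b-u_j})$. Hence, for all large $T$,

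$$g_{T,j}(x_i)-g_{T,\bar y_i}(x_i)\ge\tfrac12\log(T+1)\qquad(j\ne\bar y_i). \tag{A.2}$$

**Step 2: the true score grows slowly.** The update is $\frac1n\sum_i\big(s(-g_T(x_i))-e_{\bar y_i}\big)k(x_i,\cdot)$. So the coordinates of $g_T$ sum to zero, and $g_{T,K}$ is a non-negative combination of the functions $k(x_i,\cdot)$. Let $\beta_T$ be the sum of its coefficients. Since $1/2\le k\le1$ on $[0,1]^2$, we have $\beta_T/2\le g_{T,K}\le\beta_T$.

A vector $u$ with zero sum has $s_K(-u)\le e^{-u_K}$. Thus $0\le\beta_{T+1}-\beta_T\le e^{-\beta_T/2}$. Since $e^{a/2}-1\le a$ on $[0,1]$, the quantity $e^{\beta_T/2}$ grows by at most one per step. Therefore $\beta_T\le2\log(T+1)$.

Let $E\subset[0,1]$ be the set that $g_T$ classifies correctly. We may assume $|E|>0$. On $E$, every score lies in $[-(K-1)\beta_T,\beta_T]$. The function

$$F(z)=e^{z^2/2}\,\frac{g_{T,1}(z)-g_{T,2}(z)}{\log(T+1)}=\sum_ic_ie^{x_iz}$$

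therefore satisfies $|F|\le4K$ on $E$. By (A.2), it has at least $\eta n/K$ zeros in $[0,\delta]$, and $\sup_{[0,\delta]}|F|\ge1/2$.

**Step 3: $E$ is small.** Let $M(\rho)=\max_{|z|\le\rho}|F(z)|$ over complex $z$. Dividing out the zeros and applying the maximum principle gives

$$1/2\le\delta^{\eta n/K}M(2).$$

Applying (A.1) along rays from the origin gives $M(4)\le C^nM(2)$. The two-constants theorem, on the disc of radius 4 slit along $[0,1]$, gives

$$M(2)\le\big(\sup_{[0,1]}|F|\big)^\theta M(4)^{1-\theta}$$

for an absolute $\theta>0$. Combining these bounds and using (A.1) again,

$$M(2)\le C^n\sup_{[0,1]}|F|\le4K(C/|E|)^n .$$

Hence $|E|\le8KC\delta^{\eta/K}$, which is at most $\eta$ for small $\delta$. So $R(g_T)\ge(1-\eta)^2$ for all large $T$. □

## B Proof of Theorem 4.2

The construction is related in spirit to the counterexamples to nearest-neighbor consistency in general metric spaces (Cérou and Guyader, 2006). Again it suffices to obtain the lower bound $(1-\eta)^2$.

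**The problem.** Put $N_0=1$, $n_m=4^mN_m^2$ and $N_{m+1}=2^{m+1}n_m$. Take a rooted tree with $N_m$ nodes at level $m$, each having $N_{m+1}/N_m$ children. Let $\mathcal X$ consist of all nodes and all infinite paths from the root. Write $v\preceq x$ if the node $v$ is $x$ or an ancestor of $x$, and set

$$k(x,x')=\sum_{v\preceq x,\ v\preceq x'}2^{-\operatorname{level}(v)-1}.$$

The space $\mathcal X$ is compact in the metric induced by $k$. The indicators $\mathbf 1[v\preceq\cdot]$ belong to $\mathcal H$ and span an algebra that contains the constants and separates points. Hence $k$ is universal, and $\mathcal H$ interpolates arbitrary values on finite sets.

Spread mass $1-\eta$ uniformly over the paths and give them class 1. For each $m\ge0$, spread mass $\eta2^{-m-1}$ uniformly over level $m$ and give these nodes class 2.

Let $n=n_m$ and fix $\tau>0$. By Chebyshev's inequality and a union bound, with probability $1-O(2^{-m})$ every level-$m$ node $v$ satisfies both conditions below.

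1. For each $b\ne2$, the number of examples $(v,b)$ is within a factor $1\pm\tau$ of its mean $\mu_m=\eta2^{m-1}N_m/(K-1)$.
2. For each $b\ne1$, at least $(1-\eta)n/(2KN_m)$ training paths pass through $v$ and carry the complementary label $b$.

Call a level-$(m+1)$ node *empty* if no training input lies at or below it. All but a fraction $2^{-m-1}$ of these nodes are empty. If a path $x$ passes through an empty child of $v$, then $k(x_i,x)=k(x_i,v)$ for every $i$. Thus

$$g(x)=g(v)\quad\text{for every }g=\sum_i\alpha_ik(x_i,\cdot). \tag{B.1}$$

**Part (a).** Add a constant so that $\bar\ell\ge0$. Let $L^*=\inf L_2$, and let $\Gamma>0$ be the gap in Definition 4.1 for $y=2$. Choose $\tau$ so small that

$$c:=(1-\tau)(L^*+\Gamma)-(1+\tau)L^*>0 .$$

Suppose $\psi(g(v))\ne2$ at a level-$m$ node. By condition 1, the total loss at $v$ exceeds its infimum by at least $c\mu_m$, which is larger than one for large $m$. Values at distinct training inputs can be chosen independently, so $\hat R(g)>\inf\hat R+1/n$.

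Every $g$ in the statement therefore predicts class 2 throughout level $m$. By (B.1), $R(g)\ge(1-\eta)(1-2^{-m-1})$.

**Part (b).** Call a training path *isolated* if no other training input shares its level-$(m+1)$ ancestor. Let $\rho$ be the fraction of examples that are non-isolated paths. Then $\mathbb E\rho\le2^{-m-1}$. For an isolated $x_i$ below a level-$m$ node $v$, (3.1) gives

$$g_T(x_i)=g_T(v)+a\,(t_i-\bar q_i^T)\quad\text{for some }a>0 .$$

Let $T\ge T_n$. Suppose that $g_T$ predicts $j\ne1$ at $v$ and that $\bar y_i\ne j$. Then $t_{i,j}=t_{i,1}$. If $\bar q^T_{i,1}>1/2$, it follows that $g_{T,j}(x_i)>g_{T,1}(x_i)$. In every case, therefore, $\bar q^T_{i,1}\le1/2$ or $q^T_{i,1}\le1/2$. At most $4\hat\epsilon n$ training paths have this property.

Since $K\ge3$, condition 2 applies with some $b\notin\{1,j\}$. The fraction of level-$m$ nodes not assigned class 1 is thus at most $2K(4\hat\epsilon+\rho)/(1-\eta)$, simultaneously for all $T\ge T_n$. Theorem 3.1 gives $\mathbb E\hat\epsilon\to0$. By (B.1), the expected supremum of the error on paths tends to zero.

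Finally, each fixed node makes up a positive limiting fraction of the sample, while $\hat R_{01}(g_T)\le2\hat\epsilon$. With probability tending to one, it is classified correctly for all $T\ge T_n$. Dominated convergence over the nodes completes the proof. □

## C Proof of Theorem 5.1

From now on, $U=[0,1]^d$, and $c,C$ depend only on $K,d,\bar p$ and the kernel. We use the Remez inequality of Brudnyi and Ganzburg (1973). For a polynomial $\pi$ of degree at most $L$ and a set $E\subset U$ of positive measure,

$$\sup_U|\pi|\le(4d/|E|)^L\sup_E|\pi|. \tag{C.1}$$

We control the zeros of a function through its growth, as in the study of nodal sets (Donnelly and Fefferman, 1988). The required lower bound on the function comes from the label noise. By enlarging $C$, we may assume that $n$ is large.

For a difference (5.1), put $w_i=e^{-\gamma|x_i|^2/2}\in[c,1]$ and

$$F(z)=\sum_i(\zeta_i+v_i)w_ie^{\gamma\langle z,x_i\rangle},\qquad z\in\mathbb C^d .$$

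On $U$, the function $F$ has the sign of $g_j-g_l$. Below, $N$ ranges over integers with $n^{1/(d+1)}\le N\le n^{1/d}$.

**Step 1: the noise survives at frequency $N$.** Fix a real Schwartz function $\chi$ with $\|\chi\|_2=1$ whose Fourier transform is supported in the ball of radius $\gamma$. Put $\chi_N(x)=N^d\chi(Nx)$ and

$$X(x)=\sum_i\zeta_iw_i\chi_N(x-x_i),\qquad p_N(x)=\int p(x')N^d\chi(N(x-x'))^2dx'.$$

The function $p_N$ is a probability density bounded by $\bar p$. For large $n$, it gives mass at least $1/2$ to $B=[-1,2]^d$. The summands of $X(x)$ are independent and centered, and $N^d\le n$. Hence

$$\mathbb EX(x)^2\ge cnN^dp_N(x),$$

$$\mathbb EX(x)^4\le C\big((nN^dp_N(x))^2+nN^{3d}p_N(x)\big)\le C(nN^d)^2p_N(x).$$

Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c\sqrt{nN^d}\,p_N$. Changing one example changes $\int_B|X|$ by at most $C$. By McDiarmid's inequality, with probability at least $1-e^{-cN^d}$,

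$$\int_B|X|\ge c\sqrt{nN^d}. \tag{C.2}$$

Adding the $v_i$ to the $\zeta_i$ changes this integral by at most $2\epsilon n\|\chi\|_1$. If $N^d\ge C_1n\epsilon^2$ for a sufficiently large $C_1$, half of the lower bound remains. On the other hand, Fourier inversion gives

$$\Big|\sum_i(\zeta_i+v_i)w_i\chi_N(x-x_i)\Big|\le CN^d\sup_{|z|\le N}|F(z)|.$$

Thus, on the event (C.2), every admissible $v$ satisfies

$$\sup_{|z|\le N}|F(z)|\ge c\qquad\text{whenever }N^d\ge C_1n\epsilon^2. \tag{C.3}$$

**Step 2: a polynomial determines most signs.** Let $F_m$ be the degree-$m$ homogeneous part of $F$, and let $\|F_m\|=\sup_{|z|\le1}|F_m(z)|$. For $m\ge1$,

$$\|F_m\|\le(K+1)\,n\,(e\gamma\sqrt d/m)^m .$$

Fix an integer $A\ge2e\gamma d$. Then $\sum_{m>AN}\|F_m\|N^m\le(K+1)n2^{-AN}=o(1)$. By (C.3), some $m\le AN$ has $\|F_m\|\ge cN^{-AN-1}$.

Let $L=2AN$ and $\pi=\sum_{m\le L}F_m$. On $U$,

$$|F-\pi|\le(K+1)n\sum_{m>L}(2N)^{-m}<\delta:=N^{-L}.$$

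Cauchy's estimate, followed by Bernstein's growth inequality for polynomials in each variable, gives

$$\|F_m\|\le\sup_{|z|\le1}|\pi|\le C^L\sup_U|\pi|\qquad(m\le L).$$

Hence $\delta/\sup_U|\pi|\le(C/\sqrt N)^L$. Applying (C.1) to the set where $|\pi|\le\delta$, we get

$$P(|\pi(x)|\le\delta)\le C/\sqrt N. \tag{C.4}$$

**Step 3: uniform convergence.** Let $\pi_{jl}$ be the polynomial obtained for $g_j-g_l$, and define

$$\mathcal A=\{(x,y):\ \pi_{yj}(x)+\delta\le0\text{ for some }j\ne y\}.$$

Every pair in $\mathcal A$ is misclassified by $g$. Every misclassified pair outside $\mathcal A$ has $|\pi_{yj}(x)|\le\delta$ for some $j\ne y$.

Sets of this form are fixed Boolean combinations of label sets and at most $K^2$ polynomial threshold sets of degree $L$. Their VC dimension is at most $CN^d$. Let $P_n$ be the empirical law of the pairs $(x_i,y_i)$. For a class of VC dimension $V$, one has $\mathbb E\sup|P-P_n|\le C\sqrt{V/n}$ (Devroye and Lugosi, 2001). McDiarmid's inequality then gives, with probability at least $1-e^{-N^d}$,

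$$\sup_{\mathcal A}|P(\mathcal A)-P_n(\mathcal A)|\le C\sqrt{N^d/n}. \tag{C.5}$$

By a union bound, (C.2) and (C.5) hold for all $N$ in the range and all pairs of classes with probability at least $1-C/n$. On this event, whenever $N^d\ge C_1n\epsilon^2$,

$$R(g)\le\hat R_{01}(g)+C\sqrt{N^d/n}+C/\sqrt N .$$

Take $N=\lceil\max\{(C_1n\epsilon^2)^{1/d},n^{1/(d+1)}\}\rceil$. If $N^d\le n$, this proves the claim. Otherwise $\epsilon\ge c$, and the claim is trivial. □

## D Proof of Theorem 5.2

Put $\beta=2\nu$ and fix an integer $N>\beta+d$. Let $\mathcal P$ be the space of polynomials of degree below $N$. Let $W$ be the Sobolev space $H^{\nu+d/2}(U)$. It embeds in the Hölder space $C^a(U)$ for some $a\in(0,1)$. Let $\Lambda$ be the orthogonal projection of $W$ onto $\mathcal P^\perp$. For $w\in\mathbb R^d$ and $u\in U$, define

$$\kappa_{r,w}(u)=r^{-\beta}\kappa(r(u-w)).$$

**Lemma D.1.** Let $\kappa_0(u)=c_0|u|^\beta$ for non-integer $\nu$, and $\kappa_0(u)=c_0|u|^\beta\log|u|$ for integer $\nu$. For a suitable $c_0\ne0$, there are $\pi_r\in\mathcal P$ such that $r^{-\beta}\kappa(ru)-\pi_r(u)\to\kappa_0(u)$ locally uniformly as $r\to0$. Moreover, for all small $r$ and all $w$,

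$$\|\Lambda\kappa_{r,w}\|_W\le C(1+|w|)^{\beta-N}. \tag{D.1}$$

*Proof.* The series for $\mathrm K_\nu$ gives $\kappa(x)=f_1(|x|^2)+\kappa_0(x)f_2(|x|^2)$, with $f_1,f_2$ entire and $f_2(0)=1$. After rescaling, collect the polynomial terms of degree at most $\beta$ in $\pi_r$. For integer $\nu$, these include $c_0|u|^\beta\log r$. What remains is $\kappa_0(u)f_2(r^2|u|^2)$ plus a function tending to zero in $C^N$ on bounded sets.

Since $\nu+d/2<\beta+d/2$, the function $\kappa_0$ is locally in $H^{\nu+d/2}$. This proves the convergence, and also (D.1) for $w$ within distance one of $U$.

The same series and the exponential decay of the derivatives of $\kappa$ bound its $N$-th derivatives by $C|x|^{\beta-N}$ for all $x\ne0$. So the $N$-th derivatives of $\kappa_{r,w}$ are bounded by $C|u-w|^{\beta-N}$. Taylor's theorem gives (D.1) for the remaining $w$. □

We will choose parameters $\theta,A,M,m,\epsilon_0$ in this order, with $M$ an integer. Put $r=1/\lceil(n/m)^{1/d}\rceil$, so that $nr^d\le m$ and $nr^d\to m$. Divide $U$ into *blocks* $Q=z+rU$, and divide each block into $M^d$ equal cubic *cells*.

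Fix a difference (5.1) with $\epsilon=\epsilon_0$. Call a cell *mixed* if this difference has a zero in it. We show that the mixed cells have small probability, uniformly in $v$.

**Step 1: local decomposition.** In the block $Q$, put $w_i=(x_i-z)/r$. Then

$$m^{-1/2}r^{-\beta}(g_j-g_l)(z+ru)=Z_Q(u)+V_Q(u)+\pi(u),$$

where $\pi\in\mathcal P$ and

$$Z_Q=m^{-1/2}\sum_i\zeta_i\Lambda\kappa_{r,w_i},\qquad V_Q=m^{-1/2}\sum_iv_i\Lambda\kappa_{r,w_i}.$$

The summands of $Z_Q$ are independent and centered. The right side of (D.1) is square integrable, and its sums over translates of $\mathbb Z^d$ are uniformly bounded. Since $P(Q)\le\bar pr^d$,

$$\mathbb E\|Z_Q\|_W^2\le C,\qquad\sum_QP(Q)\|V_Q\|_W\le Cr^dm^{-1/2}\sum_i|v_i|\le C\epsilon_0\sqrt m. \tag{D.2}$$

**Step 2: the noise is rarely close to a polynomial.** Let $J=\dim\mathcal P+1$. For $\mathbf u=(u_1,\dots,u_J)\in U^J$, choose measurably a unit vector $\lambda(\mathbf u)\in\mathbb R^J$ with $\sum_b\lambda_b\pi(u_b)=0$ for all $\pi\in\mathcal P$. Define

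$$S_Q(\tau)=\Big|\Big\{\mathbf u\in U^J:\ \Big|\sum_b\lambda_bZ_Q(u_b)\Big|\le\sqrt J\,\tau\Big\}\Big|.$$

If $|Z_Q+\pi|\le\tau$ on a set of measure at least $\theta$ for some $\pi\in\mathcal P$, then $S_Q(\tau)\ge\theta^J$. We claim that

$$\limsup_n\sum_QP(Q)\,\mathbb ES_Q(\tau)\le\varphi(\tau+m^{-1/2}), \tag{D.3}$$

where $\varphi$ depends only on $K,d$ and the kernel, and $\varphi(\delta)\to0$ as $\delta\to0$.

Fix distinct interior points $u_b$ and put $\psi_r(w)=\sum_b\lambda_b\kappa_{r,w}(u_b)$. By Lemma D.1, $|\psi_r|\le C$ on $\mathbb R^d$, and $\psi_r$ converges uniformly on $U$ to

$$\psi_0(w)=\sum_b\lambda_b\kappa_0(u_b-w).$$

The continuous function $\psi_0$ fails to be smooth at every $u_b$ with $\lambda_b\ne0$. Hence $I(\mathbf u)=\int_U\psi_0^2>0$.

The variable $\sum_b\lambda_bZ_Q(u_b)=m^{-1/2}\sum_i\zeta_i\psi_r(w_i)$ is a sum of independent centered terms, each bounded by $Cm^{-1/2}$. Its variance satisfies

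$$\sigma_Q^2\ge\frac{nr^d}m\int_Up(z+rw)\psi_r(w)^2\,dw .$$

By the Berry–Esseen theorem, it lies in $[-\sqrt J\tau,\sqrt J\tau]$ with probability at most $C(\tau+m^{-1/2})/\sigma_Q$.

If $Q$ is the block containing a Lebesgue point $x$ of $p$, then $\liminf_n\sigma_Q^2\ge p(x)I(\mathbf u)$. Integrate against $p(x)\,dx\,d\mathbf u$, and use the reverse Fatou lemma and $\int_U\sqrt p\le1$. This proves (D.3) with

$$\varphi(\delta)=\int_{U^J}\min\big\{1,\ C\delta/\sqrt{I(\mathbf u)}\big\}\,d\mathbf u,$$

which tends to zero by dominated convergence.

**Step 3: many mixed cells force closeness to a polynomial.** Suppose that $\|Z_Q\|_W\le A$, that $\|V_Q\|_W\le1/M$, and that at least a fraction $\theta$ of the cells of $Q$ are mixed. Let $E\subset U$ be their rescaled union.

Each of these cells contains a zero of $Z_Q+V_Q+\pi$, at which $|\pi|\le C(A+1)$. As $\mathcal P$ is finite-dimensional, $\pi$ is Lipschitz with constant $C\sup_U|\pi|$. Therefore

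$$\sup_E|\pi|\le C(A+1)+\frac CM\sup_U|\pi|.$$

For $M$ sufficiently large in terms of $\theta$, (C.1) now gives $\sup_U|\pi|\le C_{\theta,A}$. So $Z_Q+\pi$ has Hölder norm at most $C_{\theta,A}$, and its absolute value is at most $C/M$ at each of the zeros. It follows that

$$|Z_Q+\pi|\le\tau:=C_{\theta,A}M^{-a}\quad\text{on }E .$$

Thus $S_Q(\tau)\ge\theta^J$.

**Step 4: conclusion.** By Step 3 and (D.2), for every admissible $v$ the mixed cells have probability at most

$$\bar p\,\theta+CM\epsilon_0\sqrt m+\sum_QP(Q)\Big(\mathbf 1[\|Z_Q\|_W>A]+\theta^{-J}S_Q(\tau)\Big).$$

This bound does not depend on $v$. On a cell that is not mixed for any pair of classes, the prediction of $g$ is constant. Hence $R(g)-\hat R_{01}(g)$ is at most the probability of the cells that are mixed for some pair, plus

$$\sum_{\text{cells }B,\ y}\big|P(B\times\{y\})-P_n(B\times\{y\})\big|.$$

By the Cauchy–Schwarz inequality, this sum has expectation at most $\sqrt{KM^d/(nr^d)}$. The limit superior in the theorem is therefore at most

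$$K^2\Big(\bar p\,\theta+\frac C{A^2}+\theta^{-J}\varphi(\tau+m^{-1/2})+CM\epsilon_0\sqrt m\Big)+\sqrt{\frac{KM^d}m}.$$

Choose $\theta$ small, then $A$, $M$ and $m$ large in turn, and finally $\epsilon_0$ small. The expression is then at most $\eta$. □

## E Limitations

Our results concern kernel models, and the positive results concern full-batch gradient descent. The constants in Theorem 3.2 can grow quickly with the dimension. The results are therefore compatible with the overfitting reported for finite networks trained with adaptive optimizers. We do not claim Bayes consistency when $R^*>0$.

The negative results are existence statements. Theorem 4.1 uses a problem with one class, and Theorem 4.2 uses a constructed kernel and a subsequence of sample sizes. They do not say that non-negative losses overfit on typical data. Corrections that clip an average over the sample are not per-example losses and are outside Theorem 4.2. Whether the consistency in Theorem 3.2 holds for every universal kernel remains open.
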